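# A Short Proof of $L_2$ Differentiability of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pupashenko, Ruckdeschel and Kohl gave three conditions under which a generalized linear model with random regressors inherits $L_2$ differentiability from its error model. We prove this by one mean value inequality and dominated convergence, without using the first condition. Their further assertion that the derivative is continuous is false as stated, and our argument gives a necessary and sufficient condition for it. Their theorem for deterministic regressors also fails, and we prove a substitute.

**Keywords** Generalized linear models; $L_2$ differentiability; Fisher information

**Subclass** MSC 62F12, 62J12

## 1 Motivation

$L_2$ differentiability, or differentiability in quadratic mean, is the usual route to local asymptotic normality; see Le Cam (1970) or van der Vaart (1998, Thm. 7.2). In regression one would like to inherit it from the error model. Rieder (1994, Sec. 2.4) does so for linear regression. Pupashenko, Ruckdeschel and Kohl (2015), henceforth PRK, treat generalized linear models (GLMs) beyond exponential families. Their main theorem (PRK, Thm. 2.3) starts from an $L_2$ differentiable error model and random regressors. It imposes (i) the pointwise smoothness conditions of Hájek (1972), (ii) integrability of the conditional Fisher information, and (iii) continuity in mean of the norm of that information.

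The proofs known to us under such conditions differentiate the densities at each sample point. PRK combine three lemmas of Hájek, a chain rule, an integral formula for the root density at each sample point, and two applications of Vitali's theorem. Alternatively, one can apply van der Vaart (1998, Lem. 7.6) to the joint density, as in Christensen et al. (2023, Sec. 2.2). That lemma is itself proved by Hájek's method. It also requires continuously differentiable root densities, which excludes some extreme value models; compare Bücher and Segers (2017).

Our proof needs no pointwise differentiation. For a fixed regressor, the root density is a differentiable map into a Hilbert space, and the conditional information bounds its derivative. By the mean value inequality, the normalized squared remainder is at most a fixed integrable function plus an average of the quantity in (iii). Dominated convergence finishes the proof. Hájek's lemmas, convergent sequences of directions and uniform integrability all disappear, and so does condition (i).

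The tools are classical. Integrating the information along a segment goes back at least to Hájek (1972), and PRK already condition on the regressor and use a majorant similar to ours. Gassiat and Stoltz (2024, Sec. 2.3) avoid pointwise assumptions in the van Trees inequality by integrating over the sample space first, and they use the same form of the fundamental theorem of calculus as we do. When a fixed integrable envelope is available, passing from conditional to joint differentiability by dominated convergence is familiar; see, e.g., arXiv:2612.41554. Conditions (ii) and (iii) assume no envelope. The truncation that replaces it is a form of the lemma of Pratt (1960).

One part of the printed theorem cannot be proved. PRK state their conclusion first as $L_2$ differentiability and then as *continuous* $L_2$ differentiability. We prove the first statement in full, with their formulas for the derivative and the information. The second is false under their hypotheses (Example 3.2), and we determine exactly when it holds. Their companion theorem for deterministic regressors is false even without the continuity assertion (Example 3.3).

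Section 2 states the results, Section 3 contains the examples, and the appendix gives the proofs. The whole proof of the main theorem is in Section A.2, which is independent of the other proofs.

## 2 Main Results

Let $\mathcal Q=\{Q_\vartheta\mid\vartheta\in\Theta\}$ be a model on $(\Omega,\mathcal A)$ with $\Theta\subset\mathbb R^k$ open and with densities $q_\vartheta$ relative to a $\sigma$-finite measure $\nu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\nu)$, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean or Frobenius norm. Densities and scores are taken jointly measurable in $(\vartheta,y)$.

**Definition 2.1.** The model $\mathcal Q$ is *$L_2$ differentiable* at $\vartheta$, with derivative $\Lambda_\vartheta\in L_2^k(Q_\vartheta)$, if
$$
\big\|\sqrt{q_{\vartheta+h}}-\sqrt{q_\vartheta}\,(1+\tfrac12h^\top\Lambda_\vartheta)\big\|=o(|h|)\qquad(h\to0).\tag{2.1}
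$$
Its Fisher information is $\mathcal I^{\mathcal Q}_\vartheta=\mathrm E_\vartheta\Lambda_\vartheta\Lambda_\vartheta^\top$. It is *continuously* $L_2$ differentiable at $\vartheta$ if also
$$
\sup_{|v|\le1}\big\|\sqrt{q_{\vartheta+h}}\,v^\top\Lambda_{\vartheta+h}-\sqrt{q_\vartheta}\,v^\top\Lambda_\vartheta\big\|\to0\qquad(h\to0).\tag{2.2}
$$

Split each regressor $x\in\mathbb R^p$ into $k$ blocks $x_{(1)},\dots,x_{(k)}$ of fixed lengths. Let $X$ be the block diagonal $k\times p$ matrix with blocks $x_{(1)}^\top,\dots,x_{(k)}^\top$. The three block operations of PRK then become the products $X\beta$, $X^\top c$ and $X^\top CX$.

Let $\ell:\mathbb R^k\to\Theta$ be a continuously differentiable link. Given $x$, the response has law $Q_{\ell(X\beta)}$, and the candidate score is
$$
\Lambda^{\mathcal P}_\beta(x,y)=X^\top\dot\ell(X\beta)^\top\Lambda_{\ell(X\beta)}(y).\tag{2.3}
$$
For $\theta,z\in\mathbb R^k$ we define two elements of $L_2(\nu)$ by
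$$
G(\theta)=2\sqrt{q_{\ell(\theta)}},\qquad \dot G(\theta)z=\sqrt{q_{\ell(\theta)}}\;\Lambda_{\ell(\theta)}^\top\dot\ell(\theta)z .
$$

Hájek's conditions at $\vartheta_0$, in the form used by PRK, require the following on some neighborhood $U$ of $\vartheta_0$.

- **(H.1)** For $Q_{\vartheta_0}$-a.e. $y$, the map $\vartheta\mapsto q_\vartheta(y)$ is absolutely continuous on segments in $U$.
- **(H.2)** For each $\vartheta\in U$ and $Q_{\vartheta_0}$-a.e. $y$, this map is differentiable at $\vartheta$ with gradient $\Lambda_\vartheta(y)q_\vartheta(y)$.
- **(H.3)** The matrix $\mathcal I^{\mathcal Q}_\vartheta=\int\Lambda_\vartheta\Lambda_\vartheta^\top\,dQ_\vartheta$ is finite and continuous on $U$.

The main theorem uses neither these conditions nor the next proposition. We include the proposition, with proof, for readers who prefer to start from (H.1)–(H.3).

**Proposition 2.2 (after Hájek).** *If (H.1)–(H.3) hold at every point of $\Theta$, then $\mathcal Q$ is $L_2$ differentiable on $\Theta$ with derivative $\Lambda_\vartheta$. It is continuously so at every $\vartheta_0$ at which $\vartheta\mapsto\Lambda_\vartheta(y)$ is continuous for $Q_{\vartheta_0}$-a.e. $y$.*

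### 2.1 Random Carriers

Let the regressor have distribution $K$, so that the GLM is
$$
\mathcal P=\big\{P_\beta(dx,dy)=Q_{\ell(X\beta)}(dy)\,K(dx)\ \big|\ \beta\in\mathbb R^p\big\}.
$$
Fix $\beta_0$. For $t\in\mathbb R^p$ put $\theta_t=X(\beta_0+t)$ and
$$
\mathcal I_t(x)=X^\top\dot\ell(\theta_t)^\top\,\mathcal I^{\mathcal Q}_{\ell(\theta_t)}\,\dot\ell(\theta_t)X,\qquad D_t(x)=\dot G(\theta_t)X .
$$
We keep the labels that PRK give to their conditions.

**Theorem 2.3.** *Let $\mathcal Q$ be $L_2$ differentiable on $\Theta$, and assume*

(ii) $\displaystyle\int|\mathcal I_0|\,dK<\infty$,

(iii) $\displaystyle\delta(t):=\int\big|\,|\mathcal I_t|-|\mathcal I_0|\,\big|\,dK\to0$ *as* $t\to0$.

*Then the following hold.*

**(a)** *$\mathcal P$ is $L_2$ differentiable at $\beta_0$, with derivative $\Lambda^{\mathcal P}_{\beta_0}$ and Fisher information $\int\mathcal I_0\,dK$.*

**(b)** *With the scores (2.3), $\mathcal P$ satisfies the continuity condition (2.2) at $\beta_0$ if and only if $\|D_t-D_0\|_{\rm op}\to0$ in $K$-probability. This holds whenever $\mathcal Q$ is continuously $L_2$ differentiable at $\ell(X\beta_0)$ for $K$-a.e. $x$.*

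**(c)** *If $\mathcal I^{\mathcal Q}$ is continuous at $\ell(X\beta_0)$ for $K$-a.e. $x$, then $\int|\mathcal I_t-\mathcal I_0|\,dK\to0$.*

**Remark 2.4.** $L_2$ differentiability of $\mathcal Q$ is the standing assumption of PRK, Sec. 2.1. Their form of (iii), namely $\lim_{s\to0}\sup_{|t|\le b}\delta(st)=0$ for all $b>0$, is equivalent to ours. They also assume (i), which is (H.1)–(H.3) with exceptional sets measured by $P_{\beta_0}$. So (a) and the conclusion of (c) hold under their hypotheses.

If (i) is understood to hold at every point of $\Theta$, then Proposition 2.2 supplies the standing assumption. If it is required only $P_{\beta_0}$-a.e., the standing assumption cannot be dropped (Example 3.4).

PRK infer (2.2) from continuity of the information. That inference is the step which fails: the information records the lengths of the partial derivatives in $L_2(\nu)$ and the angles between them, but not their directions.

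### 2.2 Deterministic Carriers

Now let the responses be independent with laws $Q_{\ell(X_{n,i}\beta)}$, $1\le i\le i_n$, for fixed regressors $x_{n,i}$. Let $\mathcal I_{n,\beta}$ be the sum of their information matrices, assumed invertible at $\beta_0$. Put
$$
\theta_{n,i}=X_{n,i}\beta_0,\qquad t_n=\mathcal I_{n,\beta_0}^{-1/2}t,\qquad z_{n,i}=X_{n,i}t_n,\qquad U_{n,i}=t_n^\top\Lambda^{\mathcal P}_{\beta_0}(x_{n,i},\cdot).
$$
Expectations are taken at $\beta_0$. In this notation, the definition that PRK take from Rieder (1994, Def. 2.3.8) reads as follows.

**Definition 2.5.** The array is *$L_2$ differentiable* at $\beta_0$ with derivative (2.3) if these scores are centered and
$$
\sum_i\mathrm E\big[U_{n,i}^2\,1_{\{|U_{n,i}|>\varepsilon\}}\big]\to0\quad\text{for all }t\text{ and all }\varepsilon>0,\tag{2.4}
$$
$$
\sup_{|t|\le b}\sum_i\big\|G(\theta_{n,i}+z_{n,i})-G(\theta_{n,i})-\dot G(\theta_{n,i})z_{n,i}\big\|^2\to0\quad\text{for all }b>0.\tag{2.5}
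$$

PRK, Thm. 2.6, asserts this, together with a continuity property, under (H.1)–(H.3), (2.4) and
$$
\sup_{|t|\le b}t_n^\top(\mathcal I_{n,\beta_0+t_n}-\mathcal I_{n,\beta_0})t_n\to0\quad\text{for all }b>0.\tag{2.6}
$$
Example 3.3 shows that these conditions do not imply (2.5). The following substitute assumes uniformity over the design instead. For a related result with compact designs, see Christensen et al. (2023, Lem. 2.2).

**Theorem 2.6.** *Let $\mathcal Q$ be $L_2$ differentiable on $\Theta$ and let (2.4) hold. Assume that, for some $c>0$, we have $\|\dot G(\theta_{n,i})z\|^2\ge c|z|^2$ for all $n,i,z$. Assume also that*
$$
\omega(\varepsilon):=\sup_{n,i}\ \sup_{|z|\le\varepsilon}\|\dot G(\theta_{n,i}+z)-\dot G(\theta_{n,i})\|_{\rm op}\to0\qquad(\varepsilon\to0).
$$
*Then the array is $L_2$ differentiable at $\beta_0$ with derivative (2.3).*

Both assumptions on $\dot G$ hold if $\mathcal Q$ is continuously $L_2$ differentiable and the $\theta_{n,i}$ stay in a compact set on which $\dot\ell^\top\mathcal I^{\mathcal Q}_\ell\dot\ell$ is nonsingular.

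## 3 Examples

**Example 3.1 (The usual error models).** In an $L_2$ differentiable location model, $\sqrt{q_\vartheta}\Lambda_\vartheta$ is a translate of one square integrable function, so (2.2) holds. In the binomial, Poisson, generalized Pareto and generalized extreme value families, the score is continuous at $\vartheta_0$ for $Q_{\vartheta_0}$-a.e. $y$. Proposition 2.2 then gives (2.2) on any open parameter set where (H.1)–(H.3) hold. The extra condition in Theorem 2.3(b) therefore adds no restriction in the examples of PRK.

The next two examples share a construction. Let $k=p=1$, let $\ell$ be the identity on $\Theta=\mathbb R$, and let $\gamma:\mathbb R\to\mathbb R^2$ be everywhere differentiable with $|\dot\gamma|\equiv1$. Put
$$
Q_\vartheta=\mathcal N_2(\gamma(\vartheta),\mathbb I_2),\qquad\Lambda_\vartheta(y)=\dot\gamma(\vartheta)^\top(y-\gamma(\vartheta)).\tag{3.1}
$$
For every $y$, the density is Lipschitz and differentiable in $\vartheta$. The score is standard normal under $Q_\vartheta$, so $\mathcal I^{\mathcal Q}\equiv1$. Thus (H.1)–(H.3) hold on all of $\mathbb R$ without exceptional sets, and $\mathcal Q$ is $L_2$ differentiable by Proposition 2.2.

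**Example 3.2 (Constant information, discontinuous derivative).** In (3.1) take
$$
\gamma(\vartheta)=\int_0^\vartheta(\cos\varphi(u),\sin\varphi(u))\,du,\qquad\varphi(u)=\pi\sum_{m\ge2}\big(1-4^m|u-2^{-m}|\big)^+ .
$$
The summands have disjoint supports and $\varphi$ is continuous off $0$. Hence $\dot\gamma=(\cos\varphi,\sin\varphi)$ off $0$, and $\dot\gamma(2^{-m})=(-1,0)$.

The $m$-th support has length $2\cdot4^{-m}$ and meets $[-|h|,|h|]$ only if $2^{-m}\le2|h|$. Therefore $\gamma(h)=(h,0)+O(h^2)$, and $\dot\gamma(0)=(1,0)$. So $\gamma$ is admissible in (3.1).

Let $K$ be the point mass at $1$ and let $\beta_0=0$. Then $\mathcal P$ is a copy of $\mathcal Q$ and $\mathcal I_t(1)\equiv1$, so all hypotheses of PRK, Thm. 2.3, hold. But along $h=2^{-m}$, the function $\sqrt{q_h}\Lambda_h$ tends pointwise to $-\sqrt{q_0}\Lambda_0$. By Fatou's lemma, the left side of (2.2) has lower limit at least $2$ along this sequence. This refutes the continuity assertions of both PRK, Thm. 2.3, and PRK, Prop. 2.2.

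**Example 3.3 (A linear trend on the Cornu spiral).** Identify $\mathbb R^2$ with $\mathbb C$ and take $\gamma(\vartheta)=\int_0^\vartheta e^{\mathrm iu^2}du$ in (3.1). For $0<a<b$, integration by parts gives
$$
|\gamma(b)-\gamma(a)|\le\frac1{2a}+\frac1{2b}+\int_a^b\frac{du}{2u^2}=\frac1a .
$$
Also $|\gamma(b)-\gamma(a)|\le b-a$. Multiplying the two bounds,
$$
\|G(b)-G(a)\|^2=8\big(1-e^{-|\gamma(b)-\gamma(a)|^2/8}\big)\le|\gamma(b)-\gamma(a)|^2\le\frac{b-a}a .
$$

Let $i_n=n$, $x_{n,i}=i$ and $\beta_0=1$. The information $\mathcal I_{n,\beta}=\sum_{i\le n}i^2$ does not depend on $\beta$, so (2.6) holds. Since $U_{n,i}\sim\mathcal N(0,i^2t_n^2)$, we have $\sum_i\mathrm EU_{n,i}^4=O(1/n)$, which gives (2.4). For $t=1$, however,
$$
\sum_i\|G(i+it_n)-G(i)\|^2\le nt_n\to0,\qquad\text{while}\qquad\sum_i\|\dot G(i)\,it_n\|^2=1 .
$$
By the triangle inequality, the sum in (2.5) tends to $1$. So PRK, Thm. 2.6, fails even for positive, real analytic densities.

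**Example 3.4 (The standing assumption is needed).** On $\Theta=(-1,1)$ take the Lebesgue densities
$$
q_\vartheta=(1-\vartheta^2)1_{[-1,0]}+1_{(0,\vartheta^2]}.
$$
Let $\ell=\tanh$, let $K$ be the point mass at $1$, and let $\beta_0=0$. Conditions (H.1) and (H.2) hold for $y\in[-1,0]$, hence $P_0$-a.e., with $\Lambda_\vartheta=-2\vartheta(1-\vartheta^2)^{-1}1_{[-1,0]}$. The information $4\vartheta^2/(1-\vartheta^2)$ is continuous, so (H.3), (ii) and (iii) hold.

Yet $P_t$ puts mass $\tanh^2t$ on $\{q_0=0\}$. The remainder in (2.1) for $\mathcal P$ is therefore at least $|\tanh t|$, and $\mathcal P$ is not $L_2$ differentiable at $0$.

## A Proofs

### A.1 Proof of Proposition 2.2

This is Hájek's argument, with an added step for the mass outside the support of $Q_{\vartheta_0}$. We use two elementary facts.

First, let $m\ge0$ be absolutely continuous on $[0,1]$ with $|m'|\le w\sqrt m$ a.e., where $w\geq 0$. Then
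$$
4\big(\sqrt{m(1)}-\sqrt{m(0)}\big)^2\le\int_0^1w^2\,du .\tag{A.1}
$$
To see this, integrate $|(2\sqrt{m+\varepsilon})'|\le w$, let $\varepsilon\downarrow0$, and apply Cauchy–Schwarz.

Second, let $f_n,f\in L_2(\nu)$ with $f_n\to f$ a.e. on $\{f\ne0\}$ and $\limsup\|f_n\|\le\|f\|$. Then $\|f_n-f\|\to0$. Indeed, Fatou's lemma gives $\liminf\|f_n+f\|^2\ge4\|f\|^2$, and the parallelogram law does the rest. This is the lemma of Riesz (1928); for the proof by Fatou's lemma compare Novinger (1972).

Translate $\vartheta_0$ to $0$, and put $s_h=2\sqrt{q_h}$, $d_h=\sqrt{q_h}\Lambda_h$ and $A=\{q_0>0\}$. Suppose that a set $B\supset A$ satisfies, for all small $h$,
$$
\|1_B(s_h-s_0)\|^2\le\int_0^1\|1_B\,h^\top d_{uh}\|^2\,du .\tag{A.2}
$$
By (H.3), the right side is at most $\|h^\top d_0\|^2+o(|h|^2)$. If $h_n\to0$ and $h_n/|h_n|\to e$, then by (H.2) Riesz's lemma applies to $f_n=1_B(s_{h_n}-s_0)/|h_n|$ and $f=e^\top d_0$. Compactness of the unit sphere now yields
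$$
\|1_B(s_h-s_0)-h^\top d_0\|=o(|h|).\tag{A.3}
$$
It therefore suffices to prove (A.2) for $B=\Omega$.

By (H.1), (H.2) and Fubini's theorem, (A.1) applies for a.e. $y\in A$ to $m(u)=q_{uh}(y)$ and $w(u)=|h^\top d_{uh}(y)|$. Integration over $A$ gives (A.2), and hence (A.3), for $B=A$. So $h\mapsto\langle s_h,s_0\rangle$ has gradient $2\mathrm E_0\Lambda_0$ at $0$, where it is maximal. As $\vartheta_0$ was arbitrary, $\mathrm E_\vartheta\Lambda_\vartheta=0$ for all $\vartheta$.

Now let $m(u)=Q_{uh}(A^c)=\int_A(q_0-q_{uh})\,d\nu$. Fubini's theorem, justified by (H.3), and the centering just proved give
$$
m(u)=-\int_0^u\!\int_Ah^\top\Lambda_{vh}\,dQ_{vh}\,dv=\int_0^u\!\int_{A^c}h^\top\Lambda_{vh}\,dQ_{vh}\,dv .
$$
Thus $|m'(u)|\le\|1_{A^c}h^\top d_{uh}\|\sqrt{m(u)}$ a.e., and (A.1) gives the inequality (A.2) with $A^c$ in place of $B$. Adding the inequalities for $A$ and $A^c$ gives it for $\Omega$.

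For the last assertion, apply Riesz's lemma to each coordinate of $d_{h_n}$, where $h_n\to0$. These coordinates converge a.e. on $A$ by (H.2) and continuity of the score, and their norms converge by (H.3). ∎

### A.2 Proof of Theorem 2.3

We use the fundamental theorem of calculus in the following form (Rudin 1987, Thm. 7.21): if $f:[0,1]\to\mathbb R$ is differentiable at every point and $f'$ is integrable, then $f(1)-f(0)=\int_0^1f'$.

**(a)** Substituting $h=\ell(\theta+z)-\ell(\theta)=\dot\ell(\theta)z+o(|z|)$ in (2.1) shows that $G$ has Fréchet derivative $\dot G(\theta)$ at every $\theta$. Fix $x$ and write $g_t=|\mathcal I_t(x)|$. The map $t\mapsto G(\theta_t)$ then has derivative $D_t$, and
$$
\|D_tv\|^2=v^\top\mathcal I_tv\le g_t|v|^2,\qquad\text{so}\qquad\|D_t-D_0\|_{\rm op}^2\le2g_t+2g_0\le4g_0+2|g_t-g_0| .\tag{A.4}
$$

For $t\ne0$ put
$$
R_t=G(\theta_t)-G(\theta_0)-D_0t,\qquad r_t(x)=\|R_t\|^2/|t|^2 .
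$$
We know that $r_t(x)\to0$ for every $x$ as $t\to0$. Since $P_\beta$ has density $q_{\ell(X\beta)}(y)$ relative to $K\otimes\nu$, assertion (2.1) for $\mathcal P$ says exactly that $\int r_t\,dK\to0$.

Choose a unit vector $e\in L_2(\nu)$ with $\langle e,R_t\rangle=\|R_t\|$, and let $f(u)=\langle e,G(\theta_{ut})-uD_0t\rangle$. Then $f(1)-f(0)=\|R_t\|$, and $f'(u)=\langle e,(D_{ut}-D_0)t\rangle$ for every $u$. The fundamental theorem, Cauchy–Schwarz and (A.4) give
$$
r_t\le\frac1{|t|^2}\int_0^1f'(u)^2\,du\le4g_0+2\int_0^1|g_{ut}-g_0|\,du .\tag{A.5}
$$
(If $f'$ is not integrable, the first inequality holds because its right side is infinite.)

Truncate $r_t$ at $4g_0$ and bound the excess by (A.5). By Tonelli's theorem,
$$
\int r_t\,dK\le\int\min(r_t,4g_0)\,dK+2\int_0^1\delta(ut)\,du .
$$
The first term tends to $0$ by (ii) and dominated convergence, and the second by (iii).

Finally, $\mathrm E_{\beta_0}|\Lambda^{\mathcal P}_{\beta_0}|^2=\int\operatorname{tr}\mathcal I_0\,dK$ is finite by (ii). Integrating first over $y$ shows that the Fisher information is $\int\mathcal I_0\,dK$.

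**(b)** Put $c_t=\|D_t-D_0\|_{\rm op}^2$. The square of the left side of (2.2) for $\mathcal P$ is
$$
\Delta(t)=\sup_{|v|\le1}\int\|(D_t-D_0)v\|^2\,dK .
$$
We have $\Delta(t)\le\int c_t\,dK\le p\,\Delta(t)$, the second inequality by summing over the coordinate vectors. So (2.2) forces $c_t\to0$ in $K$-probability. Conversely, if $c_t\to0$ in $K$-probability, then (A.4) and the same truncation give
$$
\int c_t\,dK\le\int\min(c_t,4g_0)\,dK+2\delta(t)\to0 .
$$
If $\mathcal Q$ satisfies (2.2) at $\ell(X\beta_0)$, then $c_t(x)\to0$, because $\ell$ and $\dot\ell$ are continuous.

**(c)** The function $|\mathcal I_t-\mathcal I_0|$ tends to $0$ a.e. and is at most $g_t+g_0$. So the last display holds with this function in place of $c_t$. ∎

### A.3 Proof of Theorem 2.6

As in Section A.2, $G$ has derivative $\dot G$. Differentiating $\|G\|^2\equiv4$ shows that the scores are centered. It remains to prove (2.5).

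We have $c|z_{n,i}|^2\le\|\dot G(\theta_{n,i})z_{n,i}\|^2=\mathrm EU_{n,i}^2$ and $\sum_i\mathrm EU_{n,i}^2=|t|^2$. By (2.4), $\max_i\mathrm EU_{n,i}^2\le\varepsilon^2+o(1)$ for every $\varepsilon>0$. Hence $\max_i|z_{n,i}|\to0$ for each $t$. Since $z_{n,i}$ is linear in $t$, it follows that
$$
\varepsilon_n:=\sup_{|t|\le b}\max_i|z_{n,i}|\to0 .
$$
By the mean value inequality, the $i$-th summand in (2.5) is at most $\omega(\varepsilon_n)^2|z_{n,i}|^2$. For $|t|\le b$, the sum is therefore at most $\omega(\varepsilon_n)^2b^2/c$, which tends to $0$. ∎

## References

Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the Generalized Extreme-Value distribution. *Extremes* 20, 839–872. arXiv:1601.05702.

Christensen, D., Stoltenberg, E. A. and Hjort, N. L. (2023). Asymptotic properties of adaptive designs through differentiability in quadratic mean. arXiv:2312.13387.

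*Efficient borrowing from external data under exchangeability of conditional functionals.* Preprint, arXiv:2612.41554.

Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 175–194.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* 41, 802–828.

Novinger, W. P. (1972). Mean convergence in $L^p$ spaces. *Proc. Amer. Math. Soc.* 34, 627–628.

Pratt, J. W. (1960). On interchanging limits and integrals. *Ann. Math. Statist.* 31, 74–77.

Pupashenko, D., Ruckdeschel, P. and Kohl, M. (2015). $L_2$ differentiability of generalized linear models. *Statist. Probab. Lett.* 97, 155–164. Statements and numbering are cited from arXiv:1407.5798.

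Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer.

Riesz, F. (1928). Sur la convergence en moyenne. *Acta Sci. Math. (Szeged)* 4, 58–64.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
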